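# Q-value Functions for Decentralized POMDPs with Exponentially Better Guarantees than Delayed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search for decentralized POMDPs (Dec-POMDPs) relies on Q-value functions that overestimate the optimal one, $Q^*$. Oliehoek, Spaan and Vlassis (2008) proved that sharing observations with a delay of $k$ stages yields a hierarchy of such functions $Q_k$, which includes $Q_{\rm POMDP}$ and $Q_{\rm BG}$. We ask how loose this hierarchy can be, and whether a better one exists at comparable cost. Consider $n$ agents with $m$ actions and $q$ observations each, horizon $h$ and nonnegative rewards. We show that the worst-case ratio $Q_k/Q^*$ is $\min(m^n,q^{n-1})^{h-1-k}$, up to a polynomial factor. We then place a function computed by semidefinite programming between $Q^*$ and each $Q_k$. For fixed $m$ and $q$ its cost is polynomial in that of the dynamic program for $Q_k$, and for all $n,m,q\ge2$ its worst-case ratio has a strictly smaller exponential base. With two agents, the base falls from $q$ to at most $q^{3/4}$ when $m=q$, and from $m^2$ to at most $m$ when $q\ge m^2$. Finally, we give complexity-theoretic limits on further improvement.

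## 1. Introduction

A team of autonomous agents must often act on information that is scattered among its members. Each agent has its own noisy sensors, while success depends on what all of them do together. The decentralized partially observable Markov decision process (Dec-POMDP) is the standard decision-theoretic model of this situation. Since optimal planning in it is NEXP-complete (Bernstein et al., 2002), planners work with estimates of the optimal value.

### 1.1 Upper Bounds in Decision-Theoretic Planning

Estimates that never fall below the optimum are especially useful. They allow search methods such as MAA\* (Szer et al., 2005) to discard partial plans safely. Oliehoek, Spaan and Vlassis (2008), abbreviated OSV below, proved that

$$Q^*\le\dots\le Q_{k+1}\le Q_k\le\dots\le Q_1=Q_{\rm BG}\le Q_0=Q_{\rm POMDP}\le Q_{\rm MDP},$$

where $Q_k$ is the optimal value when all observations are shared after $k$ stages. This result orders the bounds. It does not say how far they lie from $Q^*$, or whether the effort spent on $Q_k$, which is doubly exponential in $k$, could buy more.

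### 1.2 Contributions

We answer both questions without assumptions on the transition or observation model. Let $H=h-1-k$, and for integers $j\ge1$ put

$$\rho=\min(m^n,q^{n-1}),\qquad \gamma_j=\min(m,q)^{n-2}\,m^{1/j^2}q^{1-1/j}.\tag{1.1}$$

First, we show that for nonnegative rewards the worst case of $Q_k/Q^*$ is $\rho^H$ up to a polynomial factor, and exactly $\rho^H$ when $m\ge q$.

Our main result, Theorem 5.1, gives functions $Q_{k,j}$ that satisfy

$$Q^*\le Q_{k,j}\le Q_k\qquad\text{and, for nonnegative rewards,}\qquad Q_{k,j}\le 22H\gamma_j^H\,Q^*.$$

For all $n,m,q\ge2$ there is a $j$ with $\gamma_j<\rho$. When $q<m^{3/2}$, the best $\gamma_j$ is also below $\min(m,q)^{n-1}$, the smallest base we know to be attainable by earlier techniques. The relaxation that defines $Q_{k,j}$ is of a standard kind. Our contribution is its analysis for sequential problems.

Last, we show that when $q$ is unrestricted, the base $m^{n-1}$ attained at $k=0$ is essentially optimal unless P = NP.

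### 1.3 Applications

Multiplicative guarantees are most relevant when the value is the probability that a mission succeeds or that a system survives. Such values can decay exponentially with the horizon, so additive guarantees say little. The logarithm of the base then bounds the error in the predicted rate of decay.

### 1.4 Overview of Article

Section 2 sets up the model and Section 3 reviews earlier bounds. Section 4 determines the worst case of $Q_k$. The new functions and the main theorem appear in Section 5. Section 6 treats limits on further improvement, and Section 7 concludes. The main theorem is proved in the appendix.

## 2. Decentralized POMDPs

This section fixes notation and expresses the value of a policy as a polynomial.

### 2.1 Formal Model

**Definition 2.1.** A *Dec-POMDP* consists of $n$ agents, finite sets of states, individual actions and individual observations, an initial state distribution $b^0$, transition probabilities $P(s'|s,a)$, observation probabilities $P(o|a,s')$, a reward function $R(s,a)$ and a horizon $h$. Here $a$ and $o$ are joint actions and joint observations.

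The stages are $t=0,\dots,h-1$, and no observation is received at stage 0. We assume $n\ge2$ and that every agent has $m\ge2$ actions and $q\ge2$ observations. Smaller sets can be padded with duplicate actions and impossible observations.

### 2.2 Histories and Policies

Agent $i$'s observation history is $\vec o_i^{\,t}=(o_i^1,\dots,o_i^t)$, and $\vec o^{\,t}$ is the joint one. Both are empty for $t\le0$. A *node* is an agent together with one of its observation histories, and its *depth* is the length of that history. A pure joint policy $\pi$ assigns an action to every node.

**Definition 2.2.** A *fragment* $z$ is an assignment of actions to a set of nodes that is closed under taking prefixes. We put $x_z(\pi)=1$ if $\pi$ contains $z$, and $x_z(\pi)=0$ otherwise. A *sequence* of agent $i$ is a fragment whose nodes are the prefixes of a single history $\vec o_i^{\,h-1}$.

**Definition 2.3.** In a *$k$-delay policy*, the action of agent $i$ at stage $t$ is a function of $\vec o_i^{\,t}$ and $\vec o^{\,t-k}$.

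Delay $h-1$ amounts to no communication, so we take $0\le k\le h-2$. Then $H=h-1-k\ge1$ counts the stages at which shared observations are available.

### 2.3 Q-value Functions

Fix a past joint policy $\varphi$ for stages $0,\dots,t_0$. A tuple of sequences $\mathbf y=(y_1,\dots,y_n)$ lists joint observations $o^t$ and joint actions $a^t$ for all stages. Replace $a^0,\dots,a^{t_0}$ by the actions that $\varphi$ prescribes for these observations, and define the *weight*

$$r(\mathbf y)=\sum_{s^0,\dots,s^{h-1}}b^0(s^0)\Big[\prod_{t=1}^{h-1}P(s^t|s^{t-1},a^{t-1})P(o^t|a^{t-1},s^t)\Big]\sum_{t=t_0}^{h-1}R(s^t,a^t).$$

Suppose the agents follow $\varphi$ and afterwards a policy with any delay, possibly drawn at random. Their expected reward from stage $t_0$ on is

$$\sum_{\mathbf y}r(\mathbf y)\Pr(\text{the policy answers the observations of }\mathbf y\text{ with the actions of }\mathbf y).\tag{2.1}$$

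For a pure joint policy without communication, this equals

$$V_\varphi=\sum_{\mathbf y}r(\mathbf y)\,x_{y_1}\cdots x_{y_n}.$$

Let $Q^*(\varphi)=\max_\pi V_\varphi(\pi)$, and let $Q_k(\varphi)$ be the maximum of (2.1) over $k$-delay policies. Randomization increases neither maximum.

The quantities $Q^*(\varphi)$, $Q_1(\varphi)$ and $Q_0(\varphi)$ are OSV's sequentially rational $Q^*$, $Q_{\rm BG}$ and $Q_{\rm POMDP}$, averaged over the histories of stage $t_0$ as in MAA\*. For $t_0=0$ they are the Q-values of an initial joint action. An inequality written without $\varphi$ is meant for every $\varphi$.

## 3. Overview of Existing Upper Bounds

We restrict this review to general finite-horizon problems.

### 3.1 Revealing Information

Most bounds grant the agents extra knowledge. Nayyar et al. (2011) analyzed the structure of optimal policies under delayed sharing, and Ooi et al. (1997) studied periodic sharing. The recursive heuristics of Koops et al. (2023) reveal an initial part of the joint history once, and those of Koops et al. (2024) reveal the state periodically. Both perform very well on benchmarks.

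Sharing all observations every $k$ stages gives the agents at least what they know under delay $k$. So does sharing the first $H$ observations as they arrive. The bounds obtained in these ways are therefore no smaller than $Q_k$.

### 3.2 Mathematical Programming

Aras and Dutech (2010) formulated Dec-POMDPs as integer programs over sequences, and Dibangoye et al. (2016) refine bounds over occupancy states during search. For extensive-form games, von Stengel and Forges (2008) gave linear constraints on pairs of sequences, and Zhang and Sandholm (2022) obtained exact linear programs from tree decompositions. Closest to our construction, Zheng et al. (2026) apply the moment hierarchy of Lasserre (2001) and Parrilo (2000) to games with imperfect recall.

### 3.3 Approximation Guarantees

The factor $\min(m,q)^{(n-1)H}$ follows from a folklore argument for constraint satisfaction, in which every agent but one acts at random or bets on its own observations. We know of no better base for general multi-stage problems at comparable cost. Celli and Gatti (2018) showed that hardness of approximation for teams grows exponentially with the depth of the game.

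For two agents that each decide once, Charikar et al. (2011) obtain the factor $O((mq)^{1/3})$. Their method chooses answers to different questions separately. It cannot be applied to whole observation histories, because histories with a common prefix must receive the same actions along that prefix. This is the main obstacle our analysis has to overcome.

## 4. The Tightness of Delayed Communication

Here we determine by how much $Q_k$ can exceed $Q^*$.

### 4.1 Example: Target Problems

In a *target problem* all observations are independent and uniform. At each stage $t>k$, agent $i$ has a target action $f_{t,i}(\vec o_i^{\,t},\vec o^{\,t-k})$. The only reward is 1 at the last stage, paid if all $nH$ targets are hit. This is a Dec-POMDP whose state records the joint observation history and whether a target has been missed. For every initial joint action, $Q_k=1$.

When $m\ge q$, we can let agent $i$'s target be $o_{i+1}^{t-k}$, with indices modulo $n$. This is a delayed version of the guessing game of Almeida et al. (2010). Fix a pure joint policy and all observations after stage $H$. On a successful run, $\vec o_1^{\,H}$ determines agent 1's actions, hence $\vec o_2^{\,H}$, and so on around the cycle. At most $q^H$ of the $q^{nH}$ possibilities succeed, so $Q^*\le q^{-(n-1)H}$.

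### 4.2 The Worst Case of $Q_k$

**Theorem 4.1.** *If $R\ge0$, then $Q_k\le\rho^HQ^*$. Conversely, for all $n,m,q,h,k$ there is a target problem in which every initial joint action has $Q_k=1$ and*

$$Q^*\le10\,n^3H^2\ln m\cdot\rho^{-H}.$$

*If $m\ge q$, there is one with $Q^*=\rho^{-H}$.*

*Proof.* We imitate an optimal $k$-delay policy without communication in two ways. In the first, the agents follow it through stage $k$ and then act uniformly at random. For each joint observation history, this reproduces all its actions with probability $m^{-nH}$.

For the second, identify observations with integers modulo $q$. For $t\le H$, draw shared independent uniform offsets $c_2^t,\dots,c_n^t$ and put $c_1^t=0$. Agent $i$ acts as though agent $i'$ had observed $o_i^t-c_i^t+c_{i'}^t$. For each joint observation history, all these guesses are right with probability $q^{-(n-1)H}$. Since $r\ge0$, (2.1) gives $Q^*\ge\rho^{-H}Q_k$. Together with Section 4.1, this also proves the last claim.

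For the general converse we choose the targets one at a time, in order of stage. Let $W(\pi)$ be the probability that $\pi$ hits the targets chosen so far. Let $W'(\pi)$ be the same probability after a uniformly random function $f_{t,i}$ is added.

Each argument $\xi$ of $f_{t,i}$ occurs with probability $\omega=q^{-t-(n-1)(t-k)}$ and determines agent $i$'s action. Hence $W'=\sum_\xi W_\xi I_\xi$, where $0\le W_\xi\le\omega$, $\sum_\xi W_\xi=W$, and the $I_\xi$ are independent indicators with mean $1/m$. With $\lambda=1/(nH)$,

$$E\,e^{\lambda W'/\omega}\le\exp\frac{(e^\lambda-1)W}{m\omega}\le\exp\frac{\lambda e^\lambda W}{m\omega}.$$

By Markov's inequality, the bound

$$W'\le e^\lambda W/m+3n^2H\ln m\cdot q^{-(n-1)(t-k)}\tag{4.1}$$

fails with probability at most $m^{-3nq^t}$. Only the actions of $\pi$ through stage $t$ matter, and these can be chosen in at most $m^{2nq^t}$ ways. So some $f_{t,i}$ satisfies (4.1) for every $\pi$.

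Now apply (4.1) $nH$ times, starting from $W=1$. An additive term that arises at stage $t$ is later multiplied by at most $e\,m^{-n(h-1-t)}$. Therefore $Q^*\le e(1+3n^3H^2\ln m)\rho^{-H}$, which implies the stated bound. ∎

## 5. Semidefinite Q-value Functions

Target problems exploit the information that $Q_k$ gives away. The functions in this section give none away. They relax instead the requirement that a randomized joint policy be a true probability distribution.

### 5.1 $Q_{k,j}$

Let $\mathcal F_D$ be the space of functions on pure joint policies spanned by the $x_z$ for fragments $z$ with at most $D$ nodes.

**Definition 5.1.** A *pseudo-expectation of order $D$* is a linear functional $\tilde E$ on the span of $\{fg:f,g\in\mathcal F_D\}$ such that $\tilde E[1]=1$ and $\tilde E[f^2]\ge0$ for all $f\in\mathcal F_D$.

**Definition 5.2.** Let $B=H+2q^k$ and $D=(2n+j+7)B$. Then $Q_{k,j}(\varphi)$ is the maximum of $\tilde E[V_\varphi]$ over pseudo-expectations of order $D$.

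Since $h\le B$, we have $V_\varphi\in\mathcal F_D$. The order $D$ increases with $k$ and $j$, so $Q_{k,j}$ is nonincreasing in both.

### 5.2 The Complexity of Computing $Q_{k,j}$

**Proposition 5.1.** *For rational data, $Q_{k,j}(\varphi)$ can be computed to within $\varepsilon$ in time polynomial in $(mq)^D$, the input size and $\log(1/\varepsilon)$.*

*Proof.* Fix a default action for each agent. Call a *monomial* the indicator that the nodes of some set take prescribed non-default actions. Distinct monomials are linearly independent, and a product of two is a monomial or zero. Those whose nodes have at most $D$ prefixes in total, counting the nodes themselves, form a basis of $\mathcal F_D$. Encoding fragments by depth-first traversal shows that this basis has $(mq)^{O(D)}$ elements.

A pseudo-expectation is thus a list of values for the monomials that are products of two basis elements. The constraints are that $\tilde E[1]=1$ and that the matrix of these values is positive semidefinite. Since $\chi^2=\chi$ for a monomial $\chi$, all entries lie in $[-1,1]$.

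The uniform distribution on policies gives a positive definite matrix whose entries are multiples of $m^{-2D}$. The feasible set therefore contains a known ball whose radius has polynomial bit length, and the ellipsoid method applies (Grötschel et al., 1988). Each of the at most $(mq)^{nh}$ weights in the objective is computed by a forward recursion over the stages. ∎

For comparison, OSV's dynamic program for $Q_k$ has at least $T_k=(mq)^{nH}m^{nq^k}$ entries, and

$$(mq)^D=T_k^{\,O(j(1+\log_mq))}.$$

For fixed $j$ and $q$ our cost is therefore polynomial in theirs, uniformly in $k$ and $h$. At $k=0$ we have $(mq)^D=T_0^{O(j)}$ even when $q$ grows.

### 5.3 The Refined Hierarchy

**Theorem 5.1 (Two-sided hierarchy of upper bounds).** *For every Dec-POMDP, every delay $0\le k\le h-2$ and every $j\ge1$,*

$$Q^*\le Q_{k,j}\le Q_k.\tag{5.1}$$

*If $R\ge0$, then also*

$$Q_{k,j}\le\min\Big\{\min(m,q)^{(n-1)H},\ 22H\gamma_j^H\Big\}\,Q^*.\tag{5.2}$$

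*Proof.* The proof is given in Appendix A. ∎

The reason for (5.1) is that a pseudo-expectation is a true distribution on small sets of nodes, and delayed messages tell the agents which small set matters. For (5.2), we reduce to two agents and split the weights at a threshold. The heavy parts are controlled by splicing policies together, in an argument of Erdős–Szekeres type. The light parts are controlled by conditioning on a few sequences and then letting the agents act independently. Both operations respect the tree structure of a policy. For rewards of arbitrary sign, (5.2) applies after the smallest reward is subtracted.

**Corollary 5.1.** *For all $n,m,q\ge2$ there is a $j$ with $\gamma_j<\rho$. For this $j$ and every $k$, there are Dec-POMDPs with $Q_k/Q_{k,j}=\Omega\big((\rho/\gamma_j)^H/H^3\big)$. If $q<m^{3/2}$, one can choose $j$ with $\gamma_j<\min(m,q)^{n-1}$.*

*Proof.* If $q\le m$, any $j>\log_qm$ gives $\gamma_j<q^{n-1}=\rho$. If $q>m$, then $\gamma_1=m^{n-1}<\rho$, and $\gamma_2<\gamma_1$ when $q<m^{3/2}$. The separation follows by applying (5.2) to the problems of Theorem 4.1. ∎

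Table 1 lists some values. The second row has the dimensions of the Dec-Tiger benchmark.

| $m$ | $q$ | Base $\rho$ for $Q_k$ | Base $\gamma_j$ for $Q_{k,j}$ | $j$ |
|---|---|---|---|---|
| 2 | 2 | 2 | 1.68 | 2 |
| 3 | 2 | 2 | 1.79 | 3 |
| 4 | 5 | 5 | 3.16 | 2 |
| 3 | 9 | 9 | 3 | 1 |

*Table 1: Worst-case bases for two agents, rounded.*

The gain can also be read as a saving in time. Take two agents with $m=q$ fixed, any $c<1/4$ and $h$ large. Then $Q_{0,2}$ has a better worst-case ratio than every $Q_k$ with $k\le ch$. It is computed in time singly exponential in $h$, whereas $T_{\lfloor ch\rfloor}$ is doubly exponential.

## 6. Limits on Tighter Bounds

The factor in (5.2) is still exponential in the horizon. Known hardness results imply that this is largely unavoidable. We say that an algorithm *achieves factor $C$* if, for nonnegative rewards, it outputs a number between the optimal value and $C$ times that value.

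**Proposition 6.1.**

*(a) Fix $n,h\ge2$ and $\varepsilon>0$, and let $m$ be a sufficiently large constant and $q$ unrestricted. Unless P = NP, no algorithm polynomial in the input size and $T_0$ achieves factor $m^{(1-\varepsilon)(n-1)(h-1)}$.*

*(b) Let $n=m=q=2$. Under the exponential time hypothesis, there is a $c>0$ such that no algorithm polynomial in the input size and $2^h$ achieves factor $2^{ch/\log h}$.*

*Proof.* Suppose the agents play independent copies of a one-round game one after another, and receive reward 1 if they win them all. The optimal value is the product of the values of the copies. Indeed, given the whole past, the agents' behavior in the next copy is an ordinary strategy for it.

(a) Minzer and Zheng (2025, Theorem 1.4) prove the following for large $m$. Given constraints of arity $n$ over an alphabet of size $m$, it is NP-hard to distinguish whether the largest satisfiable fraction $v$ is at least $1/2$ or at most $m^{-(1-\varepsilon/2)(n-1)}$.

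Form the game that draws a constraint and asks agent $i$ for the value of its $i$-th variable. The value of this game is at least $v$. It is at most $n^nv$, as one sees by giving each variable the answer of an independently chosen random agent. Playing it at stages $1,\dots,h-1$ gives a Dec-POMDP for which the input size and $T_0$ are polynomial. The two cases differ by a factor of at least $\big(m^{(1-\varepsilon/2)(n-1)}/(2n^n)\big)^{h-1}$, which exceeds the stated factor for large $m$.

(b) The PCP theorem (Arora et al., 1998) turns a 3-SAT formula of size $M$ into a two-player game with $O(\log M)$-bit questions and $O(1)$-bit answers. Its value is 1 if the formula is satisfiable, and at most a constant below 1 otherwise. Play $\lceil\sqrt M\rceil$ copies, sending one bit per stage. This needs polynomially many states and $h=\Theta(\sqrt M\log M)$, and it gives a gap of $2^{\Omega(h/\log h)}$. The algorithm would decide 3-SAT in time $2^{o(M)}$, contrary to the hypothesis (Impagliazzo et al., 2001). ∎

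## 7. Conclusions

We have determined the worst-case accuracy of the delayed-communication hierarchy and shown that each of its levels can be improved. The semidefinite functions $Q_{k,j}$ are never looser than $Q_k$. For fixed numbers of actions and observations and a suitable $j$, they have polynomially related cost and an exponentially better guarantee.

Several questions remain. We have not shown that $\min_j\gamma_j$ is the best base for fixed $m$ and $q$. In particular, we do not know whether the one-decision factor $(mq)^{1/3}$ can be attained per stage. The semidefinite programs are also large, and we have not evaluated them experimentally. It would be useful to learn which of their constraints matter on benchmark problems.

## Appendix A. Proofs

This appendix proves Theorem 5.1. Section A.1 collects elementary facts and Section A.2 proves (5.1). Section A.3 reduces (5.2) to the case of two agents, which Section A.4 settles with the help of the auxiliary lemmas in Section A.5.

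### A.1 Properties of Pseudo-Expectations

Let $\tilde E$ have order $D$, and write $\mu(z,z',\dots)=\tilde E[x_zx_{z'}\cdots]$.

**(P1)** On a prefix-closed set of at most $D$ nodes, the numbers $\mu(z)=\tilde E[x_z^2]$ form a probability distribution. By linearity, these distributions agree under restriction.

**(P2)** For a fragment $\psi$ with $\mu(\psi)>0$, put $\tilde E[f|\psi]=\tilde E[x_\psi f]/\mu(\psi)$. This depends only on the values of $f$ at policies containing $\psi$. If $x_\psi f\in\mathcal F_D$, then $\tilde E[f^2|\psi]\ge0$, because $x_\psi f^2=(x_\psi f)^2$.

**(P3)** Suppose that $\psi$ together with any one sequence has at most $D$ nodes. Then each agent has a random pure policy, consistent with $\psi$, that contains each of its sequences $y$ with probability $\mu(y|\psi)$. To obtain it, draw the action at each node from its distribution given $\psi$ and the actions already drawn at its prefixes.

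### A.2 $Q_{k,j}$ Lies Between $Q^*$ and $Q_k$

Evaluation at an optimal policy is a pseudo-expectation, so $Q^*\le Q_{k,j}$. For the other inequality we turn any $\tilde E$ into a random $k$-delay policy. The construction is the usual sampling along a tree decomposition (cf. Zhang & Sandholm, 2022).

Let $\Omega_t$ contain, for each agent $i$, its nodes of depth at most $t$ that are prefixes or extensions of $\vec o_i^{\,t-k}$. This set is prefix-closed, has at most $nB$ nodes, and is known to all agents at stage $t$. It contains all nodes visited so far, and its nodes of depth less than $t$ lie in $\Omega_{t-1}$.

Using shared randomness, the agents maintain a fragment $z_t$ on $\Omega_t$. At depths less than $t$ it copies $z_{t-1}$. The actions at depth $t$ are drawn jointly from $\mu$, conditioned on the copied part. Each agent plays the action that $z_t$ assigns to its current node.

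Fix a joint observation history. By (P1) and induction on $t$, the fragment $z_t$ has distribution $\mu$ on $\Omega_t$. Since $z_{h-1}$ records every action played, the probability in (2.1) is $\mu(y_1,\dots,y_n)$. Hence $\tilde E[V_\varphi]\le Q_k(\varphi)$. ∎

### A.3 Reduction to Two Agents

Assume $R\ge0$ and let $\tilde E$ attain $Q_{k,j}(\varphi)$. A *$c$-agent reduction* is a pair $(\psi,V)$ with the following properties.

- The fragment $\psi$ has $\mu(\psi)>0$ and at most $(2n-c)B$ nodes. It covers every node of depth at most $k$, and no deeper node of agents $1,\dots,c$.
- The function $V$ is a nonnegative combination of products $x_{y_1}\cdots x_{y_c}$, where $y_i$ is a sequence of agent $i$ consistent with $\psi$.

Its *relaxed value* is $Z=\tilde E[V|\psi]$. Its *true value* $V^*$ is the maximum of $V$ over policies containing $\psi$.

*Proof of (5.2).* There are at most $2nq^k\le nB$ nodes of depth at most $k$. By (P1), $\tilde E[V_\varphi]$ is an average of the values $\tilde E[V_\varphi|\psi]$ over fragments $\psi$ on these nodes. Choose the best $\psi$ and delete the terms of $V_\varphi$ that conflict with it. This gives an $n$-agent reduction with $Z\ge Q_{k,j}$ and $V^*\le Q^*$.

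Removing $n-1$ agents by Lemma A.1 proves the first bound in (5.2). Removing $n-2$ agents and applying Lemma A.2 proves the second. ∎

**Lemma A.1 (Removing an agent).** *A 1-agent reduction has $Z\le V^*$. For $c\ge2$, a $c$-agent reduction yields a $(c-1)$-agent reduction with true value at most $V^*$ and relaxed value at least $\min(m,q)^{-H}Z$.*

*Proof.* The first claim follows from (P3). For the second we give two constructions. All fragments involved have at most $2nB\le D$ nodes.

First, replace every factor $x_{y_c}$ by $m^{-H}$. The result is the mean of $V$ when agent $c$ acts uniformly at random after stage $k$, so its true value is at most $V^*$. By (P1), $\mu(y_1,\dots,y_{c-1}|\psi)\ge\mu(y_1,\dots,y_c|\psi)$. Its relaxed value is therefore at least $m^{-H}Z$.

Second, split $V=\sum_wV_w$ according to the first $H$ observations $w$ of agent $c$, and choose $w$ with $\tilde E[V_w|\psi]\ge q^{-H}Z$. The function $V_w$ depends on agent $c$ only through the prefixes and extensions of $w$, which number at most $B$. By averaging, $\psi$ has an extension $\psi'$ to these nodes with $\mu(\psi')>0$ and $\tilde E[V_w|\psi']\ge q^{-H}Z$. Substituting these actions of agent $c$ into $V_w$ gives the required reduction. ∎

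### A.4 The Case of Two Agents

**Lemma A.2 (Two agents).** *A 2-agent reduction has $Z\le22H\big(m^{1/j^2}q^{1-1/j}\big)^HV^*$.*

From here on, policies and sequences are those of agents 1 and 2 that are consistent with $\psi$. We write $\tilde E$ and $\mu$ for their versions conditioned on $\psi$. Each agent has $N=q^{h-1}$ complete observation histories, with $K=m^H$ sequences for each. Put

$$\ell=\lceil q^k/H\rceil,\qquad L=N/\ell,\qquad\text{so that}\quad \ell H\le B,\quad q^H\le L\le Hq^H.$$

The fragment $\psi$ has at most $(2n-2)B$ nodes, and a sequence adds at most $H$ more. By (P2) and the choice of $D$,

$$\tilde E[f^2]\ge0\quad\text{for every polynomial }f\text{ of degree at most }(j+9)\ell\text{ in the }x_y.\tag{A.1}$$

Conditioning on further sequences lowers the available degree by at most their number.

A *cell* is a pair $e=(y,y')$ of sequences of agents 1 and 2, with indicator $x_e=x_yx_{y'}$. Write $V=\sum_er(e)x_e$. We may assume $V^*>0$, since otherwise all weights vanish. For $\tau>0$ let

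$$Z_\tau=\sum_e\min(r(e),\tau)\,\mu(e).$$

We bound $Z-Z_\tau$ and $Z_\tau$ separately. Balancing a sparse case against a dense one in this way follows the approach to one-decision problems of Charikar et al. (2011).

*Proof of Lemma A.2.* Let $G=K^{1/j^2}L^{1-1/j}\ge1$. Since $L\le Hq^H$, it suffices to show that $Z\le22GV^*$. Lemma A.1 gives $Z\le q^HV^*\le LV^*$, so we may assume $G\le L$.

Take $\tau=V^*/(\ell G)$. Lemma A.3 below gives $Z-Z_\tau\le20GV^*$. Put $\zeta=Z_\tau/V^*\le L$ and suppose $\zeta>0$. Since $G\zeta\le L^2$, Lemma A.4 below gives

$$\zeta^j\le K\Big(1+\frac{L^2}{G\zeta}\Big)^{\binom j2}\le K\Big(\frac{2L^2}{G\zeta}\Big)^{\binom j2}.$$

Using $KL^{j(j-1)}=G^{j^2}$, we obtain $\zeta^{\binom{j+1}2}\le2^{\binom j2}G^{\binom{j+1}2}$. Thus $\zeta\le2G$. ∎

**Lemma A.3 (Heavy parts).** *If $0<\tau\le V^*/\ell$, then $Z-Z_\tau\le20(V^*)^2/(\ell\tau)$.*

*Proof.* We adapt the two labels in Seidenberg's (1959) proof of the Erdős–Szekeres theorem. Order each agent's complete observation histories lexicographically. The *position* of a cell is its pair $(u,v)$ of histories. A joint policy contains exactly one cell at each position.

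For a cell $e$ at $(u,v)$, consider the joint policies that contain $e$. Let $\alpha(e)$ be the largest total weight that such a policy has at positions $(u_0,v_0)$ with $u_0\le u$ and $v_0\le v$. Define $\beta(e)$ in the same way with $u_0\le u$ and $v_0\ge v$. Both lie in $[r(e),V^*]$.

Fix $\sigma\in[\tau,V^*/\ell]$. Divide the cells with $r(e)>\sigma$ into classes according to the pair

$$\big(\lceil\alpha(e)/(\ell\sigma)\rceil,\ \lceil\beta(e)/(\ell\sigma)\rceil\big).$$

There are at most $4(V^*)^2/(\ell\sigma)^2$ classes.

We claim that no joint policy $\pi$ contains more than $5\ell$ cells of one class. Otherwise, by Lemma A.6, two of these cells span a closed rectangle that holds at least $\ell+1$ of them. Call them $e$ at $(u,v)$ and $e'$ at $(u',v')$, with $u\le u'$.

Suppose $v\le v'$, and let $\pi^e$ attain $\alpha(e)$. Both $\pi^e$ and $\pi$ contain $e$. By Lemma A.5, agent 1 can follow $\pi^e$ on histories up to $u$ and $\pi$ on histories from $u$ on. Agent 2 can do the same at $v$.

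The resulting joint policy contains all cells counted in $\alpha(e)$. It also contains all cells of $\pi$ in the rectangle, including $e'$. These two collections share only $e$. Hence $\alpha(e')\ge\alpha(e)+\ell\sigma$, which is impossible within one class. If $v>v'$, reversing agent 2's order gives the same contradiction for $\beta$. This proves the claim.

By Lemma A.7, the sum of $\mu(e)$ over a class is at most $5\ell$. Therefore

$$\sum_{e:\,r(e)>\sigma}\mu(e)\le\frac{20(V^*)^2}{\ell\sigma^2}.$$

A joint policy contains fewer than $\ell$ cells of weight above $V^*/\ell$. So Lemma A.7 also bounds the sum of $r(e)\mu(e)$ over such cells by $V^*$. It follows that

$$Z-Z_\tau\le V^*+\int_\tau^{V^*/\ell}\frac{20(V^*)^2}{\ell\sigma^2}\,d\sigma\le\frac{20(V^*)^2}{\ell\tau}.\qquad∎$$

**Lemma A.4 (Light parts).** *If $Z_\tau>0$, then*

$$\Big(\frac{Z_\tau}{V^*}\Big)^j\le K\Lambda^{\binom j2},\qquad\text{where }\Lambda=1+\frac{N^2\tau}{\ell Z_\tau}.$$

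*Proof.* We condition and then round independently, as in Barak et al. (2011) and Manurangsi and Raghavendra (2017). Put $g(y,y')=\min(r(y,y'),\tau)$ and $F_y=\sum_{y'}g(y,y')x_{y'}$.

A *probe* $\eta$ is an $\ell$-tuple of sequences of agent 2, with repetitions allowed. Let $x_\eta$ be the product of their indicators, and let $\bar g(y,\eta)=\frac N\ell\sum_{y'\in\eta}g(y,y')$. Since $\sum_{y'}x_{y'}=N$,

$$N^{-\ell}\sum_\eta x_\eta=1,\qquad N^{-\ell}\sum_\eta\bar g(y,\eta)x_\eta=F_y.\tag{A.2}$$

No product below involves more than $j\ell+1$ sequences, so (A.1) applies throughout.

*A reference distribution.* Draw a sequence $y$ of agent 1 and probes $\eta_1,\dots,\eta_j$ in turn, with

$$\Pr(y)=\frac{\mu(y)\,d_0}{Z_\tau},\qquad\Pr(\eta_{i+1}|y,\eta_{\le i})=\frac{\bar g_{i+1}\,\mu(\eta_{i+1}|y,\eta_{\le i})}{N^\ell d_i}.$$

Here $d_i=\tilde E[F_y|y,\eta_{\le i}]$ and $\bar g_i=\bar g(y,\eta_i)$. These are probability distributions, by the definition of $Z_\tau$ and (A.2). On their support $d_0>0$. Also $d_i>0$ for $i\ge1$, because $\eta_i$ contains some $y'$ with $g(y,y')>0$. We write $E$ for expectation under this process. Multiplying out gives

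$$\Pr(y,\eta_{\le i+1})=\frac{\mu(y,\eta_{\le i+1})\,\bar g_{i+1}}{N^{\ell(i+1)}Z_\tau}\prod_{c=1}^i\frac{\bar g_c}{d_c}.\tag{A.3}$$

*The cost of a probe.* We show that

$$E[\bar g_c/d_c]\le\Lambda\qquad(1\le c<j).\tag{A.4}$$

Fix $y$ and $\eta_{<c}$, and let primes denote conditioning on them. Write a probe as $(y',\eta^-)$, separating its first entry from the rest. For any function $\Phi$ that is symmetric in the entries,

$$E'[\Phi(\eta_c)]=\frac1{d_{c-1}}\sum_{\eta^-}\frac{\mu'(\eta^-)}{N^{\ell-1}}\sum_{y'}g(y,y')\,\mu'(y'|\eta^-)\,\Phi(y',\eta^-),\tag{A.5}$$

where terms of weight zero are omitted. The numbers $\mu'(\eta^-)/N^{\ell-1}$ sum to 1.

For $\Phi=1/d_c$, Lemma A.8 applied to $\tilde E'[\,\cdot\,|\eta^-]$ shows that the inner sum is at most 1. Thus $E'[1/d_c]\le1/d_{c-1}$. By induction,

$$E[1/d_{c-1}]\le E[1/d_0]\le\sum_y\mu(y)/Z_\tau=N/Z_\tau.$$

For $\Phi=\bar g_c/d_c$, insert into (A.5) the bound $\bar g_c\le\frac N\ell\big(\tau+\sum_{y''\in\eta^-}g(y,y'')\big)$, which does not depend on $y'$. Using Lemma A.8 again,

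$$E'[\bar g_c/d_c]\le\frac N{\ell\,d_{c-1}}\Big(\tau+\frac{(\ell-1)d_{c-1}}N\Big)\le1+\frac{N\tau}{\ell\,d_{c-1}}.$$

Taking expectations proves (A.4).

*Constructing policies.* Let $p_0=1/K$, and let $p_i=\mu(y|\eta_{\le i})$ for $i\ge1$. For each $0\le i<j$ we define a random joint policy.

Draw $\eta_{\le i}$ with probability $N^{-\ell i}\mu(\eta_{\le i})$. Given these probes, draw the two agents' policies independently. Agent 2's policy contains $y'$ with probability $\mu(y'|\eta_{\le i})$, and agent 1's contains $y$ with probability $p_i$. Such policies exist by (P3); for $i=0$, agent 1 acts uniformly at random after stage $k$.

By (A.2), the mean value of this joint policy is

$$\sum_{y,\eta_{\le i}}N^{-\ell i}p_i\,\tilde E[x_{\eta_1}\cdots x_{\eta_i}F_y]=\sum_{y,\eta_{\le i+1}}N^{-\ell(i+1)}p_i\,\bar g_{i+1}\,\mu(\eta_{\le i+1}).$$

All terms are nonnegative. Keep those in the support of (A.3), where $\mu(\eta_{\le i+1})=\mu(y,\eta_{\le i+1})/p_{i+1}$. This yields

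$$V^*\ge Z_\tau\,E\Big[\frac{p_i}{p_{i+1}}\prod_{c=1}^i\frac{d_c}{\bar g_c}\Big].$$

Jensen's inequality, used twice, and (A.4) now give

$$\ln(V^*/Z_\tau)\ge E\ln p_i-E\ln p_{i+1}-i\ln\Lambda.$$

Sum over $i=0,\dots,j-1$. Since $p_0=1/K$ and $p_j\le1$, we obtain $j\ln(V^*/Z_\tau)\ge-\ln K-\binom j2\ln\Lambda$. ∎

### A.5 Auxiliary Lemmas

**Lemma A.5.** *Suppose two policies of one agent contain the same sequence at history $u$. Then some policy has the sequences of the first at all histories $\le u$, and those of the second at all histories $\ge u$.*

*Proof.* The complete histories that extend a node form an interval in the lexicographic order. A node constrained by both requirements is therefore a prefix of $u$, and there the two policies agree. ∎

The remaining three lemmas are known in substance. They are versions of the box covering of Bárány and Lehel (1987), the decomposition theorem of Karlin et al. (2011), and the inequality of de Caen (1997).

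**Lemma A.6.** *Among more than $5\ell$ points in the plane, two distinct points span a closed axis-parallel rectangle that contains at least $\ell+1$ of them.*

*Proof.* Choose a leftmost, a rightmost, a lowest and a highest point. A point whose height lies between those of the first two is in the rectangle they span. A point lower than both is in the rectangle that the lowest point spans with one of them. The case of a higher point is symmetric. So five rectangles cover the set, and one of them holds at least $\ell+1\ge2$ points. ∎

**Lemma A.7.** *Let $\mathcal C$ be a set of cells of which no joint policy contains more than $5\ell$. If $F$ is a function of $(x_e)_{e\in\mathcal C}$, then $\tilde E[F]\le\max_\pi F(\pi)$.*

*Proof.* Expand $f=\sqrt{\max F-F}$ as a multilinear polynomial in the $x_e$. Products of more than $5\ell$ distinct cells vanish on every policy, so $f$ has degree at most $10\ell$ in the $x_y$. By (A.1), $\tilde E[f^2]\ge0$. ∎

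**Lemma A.8.** *Let $\tilde E$ satisfy $\tilde E[1]=1$ and be nonnegative on squares of polynomials of degree at most 2 in indicators $x_a$. Let $F=\sum_ag_ax_a$ with all $g_a\ge0$. Then*

$$\sum_{a:\,g_a\mu(a)>0}\frac{g_a\,\mu(a)}{\tilde E[F|a]}\le1.$$

*Proof.* For the indices in the sum we have $\tilde E[F|a]\ge g_a>0$. Put $\lambda_a=1/\tilde E[F|a]$ and $f=\sum_ag_a\lambda_ax_a$, so that the sum is $S=\tilde E[f]$. We use $\tilde E[(f-S)^2]\ge0$, $\mu(a,a')\ge0$ and $2\lambda_a\lambda_{a'}\le\lambda_a^2+\lambda_{a'}^2$ to get

$$S^2\le\tilde E[f^2]\le\sum_{a,a'}g_ag_{a'}\lambda_a^2\,\mu(a,a')\le\sum_ag_a\lambda_a^2\,\tilde E[x_aF]=S.\qquad∎$$
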